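# Finite refutation calculi for lattice-based logics: the price of eliminating anticut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refutation display calculi for basic LE-logics contain two rules that inspect structures of arbitrary size. We determine when such rules are unavoidable, for every finite signature whose non-lattice connectives have positive arity. In the presence of anticut they never are: we construct a complete refutation calculus with finitely many schemata and no side condition other than the distinctness of two atoms. If refutations must have the subformula property, then a finite calculus exists exactly when residual-free structures have bounded depth. Under the same requirement, the optimal bound on the number of premises per rule is $2\omega+2$, where $\omega$ is the supremum of the numbers of leaves of these structures. The lower bounds allow hybrid rules and arbitrary side conditions that ignore the names of atoms.

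## 1 Introduction

Refutation calculi derive the non-theorems of a logic. They go back to Łukasiewicz [10], and have been developed for modal and intermediate logics, among others [2,4]. De Domenico, Greco, Palmigiano, Piazza and Sabatini [3] introduced a refutation display calculus $\mathrm{D.LE^r}$ for each basic LE-logic, that is, for the logic of all normal lattice expansions of a given signature.

Two rules of $\mathrm{D.LE^r}$, called $\wedge_L$ and $\vee_R$, are not ordinary schemata. They extend Whitman's condition for free lattices [13] by looking through a whole structure and taking two premises for each relevant leaf. It is natural to ask whether finitely many schemata could replace them. A second question, raised in [3], concerns *anticut*, the contrapositive of cut: are there conditions, in the manner of Belnap [1], which guarantee its elimination? Anticut belongs to the hybrid systems of [5,11], which combine sequents with antisequents. Its elimination is studied in [12] for classical, FDE-based and intuitionistic calculi.

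In this paper we show that the two questions are linked. Fix a finite signature whose non-lattice connectives have positive arity.

- With anticut, finitely many schemata refute all invalid sequents of formulas (Theorems 1 and 2).
- If refutations must have the subformula property, and rules other than the axiom $p\nvdash q$ are closed under substituting atoms for atoms, then the optimal bound on the number of premises is $2\omega+2$. Here $\omega\le\infty$ is the width of the signature. The calculus $\mathrm{D.LE^r}$ attains this bound (Theorem 3).
- A finite calculus with the subformula property exists exactly when the signature is acyclic, even if arbitrary side conditions on the shape of structures are allowed (Theorem 4). One monotone diamond already makes a signature cyclic.

Thus, for a cyclic signature, there are finite complete calculi in which only anticut violates the subformula property, and none of them admits anticut elimination.

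Our construction controls the order of rule applications with fresh atoms, an idea related to the locks and keys of [9]. One of its auxiliary rules is modelled on the boxes of [6].

**Structure of the paper.** Section 2 fixes notation and the notion of a refutation calculus. Section 3 defines the finite calculus, and Section 4 proves it sound and complete. Section 5 contains the lower bounds. Section 6 lists some open problems.

## 2 Preliminaries

**Basic LE-logics.** Formulas are built from atoms using $\bot,\top,\wedge,\vee$ and finitely many connectives $h\in\mathcal F\cup\mathcal G$. Each $h$ has a positive arity and an order-type $\varepsilon_h$. We write $\mathrm{dp}(x)$ for the nesting depth of these connectives in $x$.

To treat dual cases together, we use two *sorts*.

- In sort $+$, the symbols $\sqcup,\sqcap,0,1$ mean $\vee,\wedge,\bot,\top$.
- In sort $-$, they mean $\wedge,\vee,\top,\bot$, and sequents and antisequents are read from right to left.

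Connectives in $\mathcal F$ have sort $+$ and those in $\mathcal G$ have sort $-$. The $i$-th coordinate of $h$ has the sort of $h$ if $\varepsilon_h(i)=1$, and the opposite sort otherwise. Arguments are always read in the sort of their coordinate, and all statements and rules are meant for both sorts. The basic LE-logic is then the logic of bounded lattices in which every $h$ preserves $\sqcup$ and $0$ in each coordinate. We write $a\sqsubseteq b$ when $a\vdash b$ is valid. Empty joins are $0$.

**Display calculi.** The calculus $\mathrm{D.LE}$ manipulates structures built from formulas, a constant $\hat1$ in each sort, the structural connectives $\hat h$, and their residuals. Its rules are identity on atoms, cut, the display postulates, the additive rules for the lattice connectives and constants, and

$$\frac{\hat 1\vdash\Sigma}{\Pi\vdash\Sigma}\qquad\frac{\hat h(\bar A)\vdash\Sigma}{h(\bar A)\vdash\Sigma}\qquad\frac{(\Upsilon_i\vdash A_i)_i}{\hat h(\bar\Upsilon)\vdash h(\bar A)}.$$

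It is sound and complete for the basic logic and enjoys cut elimination [7,8]. We call a sequent of structures *valid* if it is derivable in $\mathrm{D.LE}$. Display postulates only re-root the tree underlying a sequent. Hence each formula occurrence is displayed by exactly one display-equivalent sequent.

**Skeletons.** In a given sort, a formula is $0$, a join $a\sqcup b$, a meet $a\sqcap b$, a *node* $h(\bar a)$ with $h$ of that sort, or a *prime*. The primes are thus the atoms, $1$, and the formulas headed by a connective of the opposite sort. A formula is *coprime* if it is prime in the opposite sort, that is, if it is an atom, $0$, or a node.

A *skeleton* $\Gamma$ is a tree of nodes with holes at its leaves; a single hole is allowed. Every formula is uniquely of the form $\Gamma[z_1,\dots,z_n]$ with no $z_i$ a node, and the $z_i$ are its *leaves*. It is *reduced* if each leaf is a meet or a prime. A *successor* is obtained by replacing one leaf $a\sqcap b$ with $a$ or with $b$. A leaf is *passive* if it is a meet of two primes.

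**Definition 1.** The *width* $\omega$ of the signature is the supremum of the numbers of holes of its skeletons. The signature is *acyclic* if it has finitely many skeletons, and *cyclic* otherwise.

For instance, a monotone diamond gives a cyclic signature of width $1$, and fusion gives one of infinite width. A single $f\in\mathcal F$ of order-type $(\partial,\partial)$ gives an acyclic signature of width $2$.

**Lemma 1** (cf. [3, Theorem 1]).

(a) If $z$ is reduced and $z\sqsubseteq c\sqcup d$, then $z\sqsubseteq c$, or $z\sqsubseteq d$, or $z'\sqsubseteq c\sqcup d$ for some successor $z'$ at a non-passive leaf.

(b) Let $h(\bar x)\sqsubseteq G$, where $G$ is $0$, an atom, or headed by a connective in $\mathcal F\cup\mathcal G$. Then one of the following holds: some $x_i\sqsubseteq0$; or $G=h(\bar e)$ and $x_i\sqsubseteq e_i$ for all $i$; or the head of $G$ has the opposite sort and $1\sqsubseteq G$.

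(c) A prime is below a coprime only if they are the same atom.

*Proof.* Items (b) and (c) restate the soundness of the axioms and of the rules for $\mathcal F\cup\mathcal G$ in [3].

For (a), first allow successors at all leaves. Make the skeleton structural and argue by induction on a cut-free derivation, admitting $\hat1$ as a leaf. If the last non-display rule introduces $c\sqcup d$ or a meet leaf, we are done. Otherwise it introduces $1$ or is a weakening. Its premise then either shows that a subtree is below $0$, whence $z\sqsubseteq c$, or replaces a subtree with $\hat1$, and the inductive hypothesis applies.

To exclude passive leaves, use induction on their number. A successor at a passive leaf is reduced, and each alternative for it implies the corresponding alternative for $z$. ∎

**Remark 1.** We read $\wedge_L$ and $\vee_R$ of [3] as the contrapositive of (a), with successors at all leaves and with a structural skeleton. This is how the completeness proof in [3] uses them. The restriction matters: $\Diamond((p\vee q)\wedge r)\vdash\Diamond p\vee\Diamond q$ is valid, although neither disjunct follows and no *substructure* of the antecedent is a conjunction.

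**Refutation calculi.** An antisequent $\Pi\nvdash\Sigma$ is *true* if $\Pi\vdash\Sigma$ is invalid. An *inference* has finitely many sequents and antisequents as premises, and an antisequent as conclusion. Residuals are allowed throughout. The inference is *sound* if its conclusion is true whenever its sequent premises are valid and its antisequent premises are true.

**Definition 2.** A *calculus* consists of the axioms $p\nvdash q$ for distinct atoms, together with a set of sound inferences that is closed under substituting atoms for atoms. In a refutation, sequent premises are discharged by derivations in $\mathrm{D.LE}$. A calculus is:

- *complete* if it refutes every invalid sequent of formulas;
- *analytic* if every such sequent has an *analytic refutation*, one whose antisequents and sequent premises contain only subformulas of that sequent;
- *finite* if its inferences other than $p\nvdash q$ are the instances of finitely many schemata, with metavariables for structures, formulas and atoms. A schema may carry any *shape condition*, meaning a side condition unaffected by changing individual occurrences of atoms into other atoms.

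The conditions "non-branching" and "without residuals" of [3] are shape conditions. Analytic calculi may use anticut on subformulas. By [3, Theorems 1 and 2], $\mathrm{D.LE^r}$ is an analytic calculus.

## 3 A finite refutation calculus for LE-logics

A *cell* is a node $u=h(a_1\sqcap b_1,\dots,a_n\sqcap b_n)$ in which some coordinates are declared passive. In those coordinates, $a_i$ and $b_i$ must be prime. The *listed successors* $u_1,\dots,u_m$ of $u$ are its successors at the other coordinates. Primes and cells have finitely many schematic forms.

The calculus $\mathrm{H.LE}$ has the following rules, all on formulas.

- **Axioms.** $\pi\nvdash\pi'$, where $\pi$ is prime, $\pi'$ is coprime, and they are not the same atom.

- **Anticut.**
$$\frac{a\nvdash b\qquad a\vdash a'\qquad b'\vdash b}{a'\nvdash b'}$$

- **Split.**
$$\frac{z\nvdash c\qquad z\nvdash d\qquad (z_l\nvdash c\sqcup d)_{l\le m}}{z\nvdash c\sqcup d}$$
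Here $z$ is a prime and $m=0$; or $z=z_1\sqcap z_2$ and $m=2$; or $z$ is a cell with listed successors $z_l$.

- **Box and Skip.**
$$\frac{(x_i\nvdash e_i)_i}{h(\bar x)\nvdash\bigsqcup_i h(1,\dots,e_i,\dots,1)}\qquad\qquad\frac{h(\bar x)\nvdash e}{h(\bar x)\nvdash e\sqcup G}$$
In Skip, $G$ is an atom or $h'(\bar e)$ with $h'\ne h$. If $h'$ has the opposite sort, there is a further premise $1\nvdash G$.

- **Lift.**
$$\frac{W\nvdash c\sqcup d\qquad \text{(L1)–(L5)}}{x\nvdash c\sqcup d}$$

Lift mentions a cell $u$, a formula $v$ of the same sort, and formulas $E,W,K,J$. Each of the last four letters denotes two metavariables, one per sort, selected by the position in which the letter occurs. The sequent premises are the following, for all connectives $h'$ and all their coordinates:

| | |
|---|---|
| (L1) | $u\vdash E$, $\quad h'(E,\dots,E)\vdash E$, $\quad E\vdash x\sqcup c\sqcup d$ |
| (L2) | $W\vdash E\sqcup v\sqcup\bigsqcup_{h'}h'(W,\dots,W)$ |
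| (L3) | $v\vdash u_l$ for $l\le m$, $\quad v\vdash K$, $\quad v\vdash u\sqcup J$ |
| (L4) | $h'(1,\dots,K,\dots,1)\vdash K$, $\quad h'(1,\dots,J,\dots,1)\vdash J$ |
| (L5) | $K\sqcap(c\sqcup J)\vdash c$, $\quad K\sqcap(d\sqcup J)\vdash d$ |

Premise (L2) is required in both sorts. Its join ranges over the connectives of that sort, and $v$ is present only in the sort of $u$.

There are finitely many schemata, and the only side condition is that of $p\nvdash q$.

**Example 1.** Let $\mathcal F=\{\Diamond\}$, $u=\Diamond(a\wedge b)$ and $v=k\wedge\Diamond a\wedge\Diamond b\wedge(u\vee j)$. Lift is designed to pass from $\Diamond^nv\nvdash c\vee d$ to $\Diamond^nu\nvdash c\vee d$, for suitable $c,d$. The number $n$ is recorded in $E$ and $W$, so one schema serves for all $n$. The conjuncts $\Diamond a$ and $\Diamond b$ bring the choice between $a$ and $b$ one level closer to the root. The conjunct $u\vee j$ keeps $u$ available for use after $c$ or $d$ has been chosen.

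## 4 Soundness and completeness of the finite calculus

Descend from the root of a formula through joins, meets and nodes, without entering primes. The *address* of an occurrence reached in this way is the sequence of pairs $(h,i)$ recording the nodes and coordinates passed. For any possible address $\nu$, let $\nu(a)$ be the formula with $a$ at $\nu$ and $1$ in all side coordinates.

A *path* is a formula $\nu(p)$ with $p$ an atom, or $\nu(1)$ with $\nu$ nonempty. The path $\nu(p)$ *misses* $z$ if $p$ does not occur at $\nu$ in $z$. The path $\nu(1)$ misses $z$ if nothing occurs at $\nu$ in $z$. *Junk for $z$* is a finite join of paths that miss $z$.

**Lemma 2.** Suppose that $G$ is junk for $z$, or that $z=h(\bar x)$ and $G$ is as in Skip, with $1\not\sqsubseteq G$ if its head has the opposite sort. Then $z\sqsubseteq e\sqcup G$ implies $z\sqsubseteq e$.

*Proof.* In the first case we may assume that $G$ is a single path. We begin by showing that $z\sqsubseteq G$ implies $z\sqsubseteq0$. In the second case this is Lemma 1(b). For a path, use induction on $z$.

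- The cases of $0$ and of joins are immediate.
- If $a\sqcap b\sqsubseteq G$, then $a\sqsubseteq G$ or $b\sqsubseteq G$, by Lemma 1(a) in the opposite sort.
- Primes are excluded by Lemma 1(c).
- If $z=h(\bar x)$, Lemma 1(b) gives either some $x_i\sqsubseteq0$, or $G=h(1,\dots,P,\dots,1)$ with $x_i\sqsubseteq P$. Here $P$ is a path missing $x_i$.

The lemma now follows by induction on the size of $z$, since the hypothesis on $G$ survives replacing a join or meet leaf with one of its arguments. A leaf $0$ makes the claim trivial, and a join leaf is handled by distribution. If $z$ is reduced, apply Lemma 1(a). ∎

**Theorem 1.** The rules of $\mathrm{H.LE}$ are sound.

*Proof.* Anticut is sound by transitivity, the axioms and Split by Lemma 1, and Skip by Lemma 2.

*Box.* We show that if $h(\bar x)$ is below a nonempty join of terms $h(1,\dots,e_i,\dots,1)$, then $x_i\sqsubseteq e_i$ for some $i$. Use induction on the size of the sequent. A single term is covered by Lemma 1(b), and a leaf $0$ is immediate. A join leaf in $x_i$ decomposes $x_i$ as a join of two smaller formulas. By induction, either both are below $e_i$, or $x_l\sqsubseteq e_l$ for some $l\ne i$. In the remaining case, apply Lemma 1(a).

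*Lift.* Assume (L1)–(L5). Let $\Delta[\cdot]$ be a skeleton with all holes but one filled by arbitrary formulas. We claim that

$$\Delta[u]\sqsubseteq c\sqcup d\quad\text{implies}\quad\Delta[v]\sqsubseteq c\sqcup d.\tag{1}$$

Use induction on the size of $\Delta$. A leaf of $\Delta$ that is $0$ or a join is handled by normality or distribution. Otherwise $\Delta[u]$ is reduced, and Lemma 1(a) leaves three cases.

- $\Delta[u]\sqsubseteq c$, or symmetrically $\Delta[u]\sqsubseteq d$. By (L3) and (L4), $\Delta[v]\sqsubseteq K$ and $\Delta[v]\sqsubseteq\Delta[u]\sqcup\Delta[J]\sqsubseteq c\sqcup J$. Then (L5) gives $\Delta[v]\sqsubseteq c$.
- $\Delta[u_l]\sqsubseteq c\sqcup d$ for a listed successor $u_l$. Then use $v\sqsubseteq u_l$.
- A successor at a leaf of $\Delta$ is below $c\sqcup d$. Then use the inductive hypothesis and monotonicity.

Now suppose $x\sqsubseteq c\sqcup d$. By (L1), every skeleton of the sort of $x$ filled with copies of $E$ and $u$ is below $c\sqcup d$. Applying (1) to one occurrence at a time, the same holds with $v$ in place of $u$.

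Take $N>\mathrm{dp}(W)$, unfold (L2) $N$ times, and distribute. This bounds $W$ by a join of skeletons filled with $E$ and $v$, and of paths $\nu(1)$ with $|\nu|=N$. These paths miss $W$. Hence $W\sqsubseteq c\sqcup d$ by Lemma 2. ∎

The next lemma takes the place of $\wedge_L$ and $\vee_R$.

**Lemma 3.** Let $x$ be a node with $x\not\sqsubseteq c\sqcup d$, and let $O$ be junk for $x$. Assume that $y\nvdash c\sqcup O'$ and $y\nvdash d\sqcup O'$ are derivable whenever $y$ is a node, $\mathrm{dp}(y)\le\mathrm{dp}(x)$, $y\not\sqsubseteq c\sqcup d$, and $O'$ is junk for $y$. Then $x\nvdash c\sqcup d\sqcup O$ is derivable.

*Proof.* Put $N=\mathrm{dp}(x)+1$. For each nonempty address $\nu$ of $x$, take two fresh atoms $k_\nu,j_\nu$, the *markers* of $\nu$.

*The succedent.* In each sort, let $\Lambda$ be the join of all $\mu(1)$ with $|\mu|=N$. Let $O_0$ be the join of $O$, $\Lambda$, and all paths $\mu(t)$ such that $|\mu|<N$ and $t$ is a marker of an address other than $\mu$. For each function $\xi$ that selects one marker $\xi_\nu$ of every $\nu$, put $Z_\xi=\bigsqcup_\nu\nu(\xi_\nu)$. Define

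$$c^*=\mathop{\sqcap}_\xi\,(c\sqcup O_0\sqcup Z_\xi),\qquad d^*=\mathop{\sqcap}_\xi\,(d\sqcup O_0\sqcup Z_\xi),\qquad e^*=c^*\sqcup d^*.$$

Note that $c\sqcup d\sqcup O_0\sqsubseteq e^*$.

*The antecedents.* Let $R$ be the largest arity and $C=2R+3$. We define the formulas *marked at* an address $\nu$ of $x$, together with their ranks. For empty $\nu$, only clause (M4) is used.

- (M1) The formulas $0$, $j_\nu\sqcap1$ and $k_\nu\sqcap\pi$ are marked with rank $0$. Here $\pi$ is $1$ or a prime occurring at $\nu$ in $x$.
- (M2) If $a,b$ are marked at $\nu$, then so is $a\sqcup b$, and so is $a\sqcap b$ provided that $a\sqcap b\sqsubseteq k_\nu$. The rank is $1+\max(\mathrm{rk}\,a,\mathrm{rk}\,b)$.
- (M3) If $a$ is marked at $\nu$, then the *exit* $a\sqcup j_\nu$ is marked with rank $1$.
- (M4) If each $a_i$ is marked at $\nu(h,i)$, then $h(\bar a)$ is marked at $\nu$, with rank $C(1+\sum_i\mathrm{rk}\,a_i)$.

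For $y$ marked at the empty address, obtain $y^-$ by replacing every exit $a\sqcup j_\nu$ with $a$. Then $y^-\sqsubseteq y$, $\mathrm{dp}(y^-)\le\mathrm{dp}(x)$, and $O_0$ is junk for $y^-$. Call $y$ *good* if

1. $y^-\not\sqsubseteq c\sqcup d$, and
2. there is no $\nu$ for which $y$ contains both $k_\nu$ and $j_\nu\sqcap1$.

At each nonempty address $\nu$ of $x$, replace every meet $a\sqcap b$ with $((k_\nu\sqcap1)\sqcap a)\sqcap b$, and every original prime $\pi$ with $k_\nu\sqcap\pi$. The result is below $x$. It is good, because substituting $1$ for the markers makes it equivalent to $x$. By anticut, it therefore suffices to derive $y\nvdash e^*$ for all good $y$. We do so by induction on rank. By condition 1, no leaf of $y$ is $0$.

*Case 1: some leaf is a join $a\sqcup b$ from (M2).* By distribution, replacing it with one of $a,b$ gives a good formula below $y$ of smaller rank. Apply anticut.

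*Case 2: the leaf at some $\nu$ is an exit.* Replace it with $j_\nu\sqcap1$, obtaining $y'\sqsubseteq y$ of smaller rank. All occurrences of $k_\nu$ were in that leaf, so condition 2 holds. Substituting $1$ for $j_\nu$ takes $(y')^-$ to a formula above $y^-$, so condition 1 holds. Apply anticut.

In the remaining cases every leaf is a meet and lies below a marker of its address. We declare the leaves from (M1) passive. Successors at the other leaves are good and have smaller rank.

*Case 3: $y$ is a cell.* The inductive hypothesis gives $y_l\nvdash e^*$ for its listed successors. By condition 2, we can choose $\xi$ so that no $\xi_\nu$ occurs in $y^-$. Then $O_0\sqcup Z_\xi$ is junk for $y^-$, and the assumption of the lemma gives $y^-\nvdash c\sqcup O_0\sqcup Z_\xi$. Anticut yields $y\nvdash c^*$, and likewise $y\nvdash d^*$. Apply Split.

*Case 4: $y=\Delta[u]$ for a cell $u$ at a nonempty address $\nu$.* Associating to the left, put

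$$v=(k_\nu\sqcap1)\sqcap u_1\sqcap\dots\sqcap u_m\sqcap(u\sqcup j_\nu),\qquad y'=\Delta[v].$$

The formula $v$ is marked at $\nu$. Since $m\le2R$, $\mathrm{rk}\,u\ge C$ and $\mathrm{rk}\,u_l\le\mathrm{rk}\,u-C$, we have

$$\mathrm{rk}\,v\le2R+1+\max(1,\mathrm{rk}\,u-C)<\mathrm{rk}\,u.$$

No marker of $\nu$ occurs in $y$. Hence $y'$ satisfies condition 2, and substituting $1$ for $k_\nu$ makes $(y')^-$ equivalent to $y^-$. So $y'$ is good, and $y'\nvdash e^*$ is derivable.

We now apply Lift, with $y,c^*,d^*$ in the roles of $x,c,d$. Let $z_1,\dots,z_n$ be $u$ and the leaves of $\Delta$. In each sort, define:

- $E$ as the join of $\Lambda$ and all skeletons of height less than $N$ filled with the $z_i$, each in holes of its own sort;
- $W$ as the join of those subformulas of $y'$ of that sort which are leaves of $y'$ or nodes of its skeleton;
- $K$ as the join of $\Lambda$ and all $\mu(k_\nu)$ with $|\mu|<N$, and $J$ in the same way with $j_\nu$.

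As $y'\sqsubseteq W$, anticut gives $W\nvdash e^*$. Premises (L2) and (L3) are immediate. Premise (L4) and the first two parts of (L1) follow by distribution, because a filled skeleton with an address of length $N$ is below $\Lambda$.

For the last part of (L1), consider a filled skeleton occurring in $E$. If every $z_i$ in it stands at its original address, then it is $y$: proceeding from the root, the address of any leaf below a node determines that node's connective. Otherwise some leaf of $y$ has been moved to a wrong address. That leaf is below one of its markers, so the filled skeleton is below $O_0$. Thus $E\sqsubseteq y\sqcup O_0\sqsubseteq y\sqcup e^*$.

For (L5), note that $K\sqsubseteq O_0\sqcup\nu(k_\nu)$ and $J\sqsubseteq O_0\sqcup\nu(j_\nu)$. So the meetand $c\sqcup O_0\sqcup Z_\xi$ of $c^*$ is above $K$ if $\xi_\nu=k_\nu$, and above $c^*\sqcup J$ otherwise. Hence $K\sqcap(c^*\sqcup J)\sqsubseteq c^*$, and the same holds for $d^*$. Lift yields $y\nvdash e^*$. ∎

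**Theorem 2.** The finite calculus $\mathrm{H.LE}$ is complete.

*Proof.* We prove that $x\nvdash e\sqcup O$ is derivable whenever $x\not\sqsubseteq e$ and $O$ is junk for $x$. The main induction is on a bound $\delta$ for $\mathrm{dp}(x)+\mathrm{dp}(e)$. Anticut is used tacitly to rearrange joins.

*Step 1: $x=h(\bar x)$ is a node.* Use a secondary induction on the size of $e$. The case $e=1$ cannot occur. A meet is handled by anticut from one of its arguments, and a join by Lemma 3.

Otherwise $e$ is $0$, an atom, or headed by a connective in $\mathcal F\cup\mathcal G$. No $x_i$ is below $0$. If $e=h(\bar e)$, choose one $i$ with $x_i\not\sqsubseteq e_i$ and put $e'_i=e_i$. In all other cases and coordinates, put $e'_i=0$.

Let $O_i$ be the join of those $P$ for which $O$ contains the path $h(1,\dots,P,\dots,1)$, with $P$ in coordinate $i$. This is junk for $x_i$, so the main inductive hypothesis gives $x_i\nvdash e'_i\sqcup O_i$. Apply Box. Then use Skip to add the other paths of $O$, and to add $e$ if it is an atom or has a head other than $h$. If Skip requires $1\nvdash e$, this antisequent is true and has total depth less than $\delta$, so it is derivable. The resulting succedent is above $e\sqcup O$, and anticut concludes.

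*Step 2: $x$ is arbitrary.* By Lemma 2, $x\not\sqsubseteq e\sqcup O$. Let $x'$ and $e'$ be reached from $x$ and $e\sqcup O$ through lattice connectives only. We derive every true $x'\nvdash e'$ by induction on its size.

If $x'$ is a node, Step 1 applies. If the head of $e'$ is a connective of the opposite sort, then $e'$ is a subformula of $e$, and Step 1 applies in that sort with empty junk. If $x'$ is a join or $e'$ is a meet, use anticut. Otherwise $x'$ is a meet or a prime, and $e'$ is a join or a coprime. These cases are covered by Split, in one of the two sorts, and by the axioms. ∎

## 5 Lower bounds for analytic calculi

Fix a skeleton $\Gamma$, and write $\Gamma_\nu$ for its subtree at position $\nu$. Assign to each atom under consideration a hole of $\Gamma$, called its *label*. A meet or join of two formulas labelled $\nu$ is labelled $\nu$. If $h$ is the connective at $\nu$ and the $A_i$ are labelled by the children of $\nu$, in order, then $h(\bar A)$ is labelled $\nu$.

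A *$\nu$-structure* is a formula labelled $\nu$, or is $\hat h(\bar\Upsilon)$, where $h$ is the connective at $\nu$ and the $\Upsilon_i$ are structures for the respective children. A sequent is *aligned* if, for some $\nu$, it is display-equivalent to $\Upsilon\vdash w$, read in the sort of $\nu$. Here $\Upsilon$ is a $\nu$-structure, and $w$, the *sink*, is a formula labelled $\nu$.

**Lemma 4.** Every valid sequent whose formulas are all labelled is aligned.

*Proof.* Use induction on a cut-free derivation, all of whose formulas are labelled. Identities are aligned, and display postulates and lattice rules preserve alignment. The rules for constants cannot occur, since $0$ and $1$ have no label. Weakening cannot occur either, since its premise contains $\hat1$ and is not aligned.

Regard precedent positions as having sort $+$, and succedent positions as having sort $-$. In an aligned sequent, the sink is the only formula whose position has the sort opposite to that of its label. So in a premise $\hat h(\bar A)\vdash\Sigma$, none of the $A_i$ is the sink, and replacing $\hat h(\bar A)$ with the labelled formula $h(\bar A)$ preserves alignment. In the premises $\Upsilon_i\vdash A_i$ of the other rule for $h$, each $A_i$ is the sink. Thus each $\Upsilon_i$ is a structure for the corresponding child, and the conclusion is aligned. ∎

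We shall also use a consequence of Lemma 1(b). If the $u_i$ are built from atoms by $\sqcap$ and $\sqcup$, then $\Gamma[\bar u]\not\sqsubseteq0$, and

$$\Gamma[\bar u]\sqsubseteq\Gamma[\bar v]\quad\text{iff}\quad u_i\sqsubseteq v_i\text{ for all }i.\tag{2}$$

**Theorem 3.** If some skeleton has $n$ holes, then every analytic calculus contains an inference with at least $2n+2$ antisequent premises. Hence the optimal bound on the number of premises in an analytic calculus is $2\omega+2$, and no bound exists if $\omega=\infty$.

*Proof.* The upper bound is attained by $\mathrm{D.LE^r}$. Its rules $\wedge_L$ and $\vee_R$ have at most $2\omega+2$ premises, and the others have at most $2\omega$.

For the lower bound, let $\Gamma$ have $n$ holes. Using distinct atoms, put

$$m_i=(p_i\sqcup p'_i)\sqcap(q_i\sqcup q'_i),\qquad x=\Gamma[m_1,\dots,m_n].$$

Let $x_1,\dots,x_{2n}$ be the successors of $x$, and put $x_{2n+1}=x_{2n+2}=x$. For $\alpha\le2n$, the formula $x_\alpha$ is equivalent to $t_\alpha\sqcup t'_\alpha$, where $t_\alpha$ and $t'_\alpha$ replace its join leaf with the two atoms of that leaf.

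Give the atoms of $x$ *colour* $0$. For $1\le\alpha\le2n+2$, take fresh copies of them of colour $\alpha$, and write $t^{(\alpha)}$ for the corresponding copy of a formula $t$. Label the atoms of $m_i$ and all their copies by the $i$-th hole. Define

$$c=x^{(2n+1)}\sqcup\bigsqcup_{\alpha\le2n}t_\alpha^{(\alpha)},\qquad d=x^{(2n+2)}\sqcup\bigsqcup_{\alpha\le2n}{t'_\alpha}^{(\alpha)}.$$

Let $S$ be $x\vdash c\sqcup d$. It is invalid, as we see by substituting $0$ for all the copies. Let $\sigma_\alpha$ be the substitution that changes colour $\alpha$ to colour $0$. Each $\sigma_\alpha$ validates $S$, because it takes the join of the terms of colour $\alpha$ to a formula equivalent to $x_\alpha$.

*Claim. If a sequent built from subformulas of $S$ is validated by $\sigma_\alpha$ and $\sigma_\beta$ with $\alpha\ne\beta$, then it is validated by every $\sigma_\gamma$.*

The sequent is aligned by Lemma 4, since the substitutions preserve labels. Display its sink $w$. This is either a single-coloured formula $\Gamma_\nu[\bar v]$, which we count as one term, or a join of several terms of $c\sqcup d$. The other side corresponds to a join of formulas $z=\Gamma_\nu[\bar u]$, where each $u_i$ is a single-coloured copy of a subformula of $m_i$. We may treat each $z$ separately and assume $z\not\sqsubseteq w$.

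Let $w_\alpha$ be the join of those terms of $w$ whose colour agrees, after $\sigma_\alpha$, with that of every $u_i$. In $\sigma_\alpha z\sqsubseteq\sigma_\alpha w$, substitute $0$ for each atom of hole $i$ whose colour differs from that of $\sigma_\alpha u_i$, for every $i$. By normality,

$$\sigma_\alpha z\sqsubseteq\sigma_\alpha w_\alpha.$$

In particular, $w_\alpha$ has at least one term. If some $u_i$ had a colour outside $\{0,\alpha\}$, then $\sigma_\alpha$ would fix $z$ and $w_\alpha$, giving $z\sqsubseteq w$. The same reasoning applies to $\beta$, so all the $u_i$ have colour $0$. Now $w$ cannot have colour $0$, since $\sigma_\alpha$ would then fix both sides. Hence $w$ has terms of colours $\alpha$ and $\beta$, and it is a join of terms of $c\sqcup d$.

It follows that $z\sqsubseteq x_\alpha$ and $z\sqsubseteq x_\beta$. Since $\alpha\ne\beta$, (2) puts each $u_i$ below both meetands of $m_i$. The only subformula of $m_i$ with this property is $m_i$, so $z=x$.

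If $\alpha\le2n$, then $x$ is below neither $t_\alpha$ nor $t'_\alpha$, so $w$ contains both terms of colour $\alpha$. The same holds for $\beta$. If both indices exceed $2n$, then $w$ contains $x^{(2n+1)}$ and $x^{(2n+2)}$. In every case $w$ contains a term of $c$ and a term of $d$. Being a subformula of $S$, it is $c\sqcup d$. Thus $z\vdash w$ is $S$, which proves the claim.

Call an antisequent *critical* if every $\sigma_\alpha$ makes it false. An analytic refutation of $S$ has a critical root. It therefore contains an inference with a critical conclusion and no critical antisequent premise. This is not an axiom $p\nvdash q$, because at most one $\sigma_\alpha$ identifies $p$ and $q$. Its image under each $\sigma_\alpha$ is consequently sound, has valid sequent premises, and has a false conclusion. So each $\sigma_\alpha$ falsifies some antisequent premise. By the claim, no premise serves for two values of $\alpha$. ∎

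For the empty signature, Theorem 3 shows that the four premises of Whitman's condition are optimal. For a diamond, four premises still suffice, but finitely many schemata do not.

**Theorem 4.** A finite analytic calculus exists if and only if the signature is acyclic.

*Proof.* If there are finitely many skeletons, then $\wedge_L$ and $\vee_R$ expand into finitely many schemata, so $\mathrm{D.LE^r}$ is finite.

Conversely, suppose that the signature is cyclic and has a finite analytic calculus, each of whose schemata has at most $M$ symbols. By Theorem 3, $\omega$ is finite. A branch of a skeleton then has fewer than $\omega$ non-unary nodes, so there are arbitrarily tall unary skeletons. Choose one, $\Gamma$, of height $N=M+2$. Number its positions from $0$, the hole, to $N$, the root. Label all atoms $0$, and put

$$\begin{aligned}m&=(p\sqcup p)\sqcap q,& B&=\Gamma[r\sqcup(r\sqcap r)]\sqcup\Gamma[s],\\ m'&=(r\sqcup s)\sqcap q,& B'&=\Gamma[r\sqcup(p\sqcap q)]\sqcup\Gamma[s].\end{aligned}$$

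The primed formulas differ from the unprimed ones only in their atoms. Since $B$ is equivalent to $\Gamma[r\sqcup s]$, the sequent $\Gamma[m]\vdash B$ is invalid by (2). A *variant* of it is obtained by making some outer connectives of $\Gamma[m]$ structural and applying display postulates.

Take an analytic refutation of this sequent. Choose an inference whose conclusion is a variant and none of whose premises is a variant. It instantiates one of the schemata. We will produce an unsound instance of the same schema.

An aligned sequent now contains exactly two formulas: the sink, and one other, which we call the *source*. Give its subformulas and substructures *levels*. The level of a formula is its label. A structural connective raises the level by one, and a residual lowers it by one. The two sides have the same level, which lies between the labels of the source and the sink.

Consider the symbols of the schema that lie in the conclusion or in an aligned premise. They occupy at most $M$ levels, so some level $\ell$ with $0<\ell<N$ is unoccupied. Adjacent symbols differ in level by at most one. In each of these sequents, the schematic symbols are therefore all above $\ell$ or all below $\ell$. Call the sequent, and its metavariables, *high* or *low* accordingly. No metavariable is both, since its level depends only on its instance.

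Replace $m$ with $m'$ in the instances of high metavariables. Replace $B$ with $B'$ in the instances of low metavariables. Leave all other metavariables unchanged. This preserves every shape condition, so it gives an instance of the schema. Non-aligned premises are antisequents, and they remain true by Lemma 4.

By (2), each original aligned sequent is equivalent to an inequality $u\sqsubseteq w$. Each of $u,w$ is $m$, or is equivalent to one of $p,q,r,s,r\sqcup s$. The last possibility arises only from $B$.

- *High sequents.* Every occurrence of $m$ lies inside the instance of a metavariable, and so becomes $m'$. The sink has positive label, so $w$ is $m$, $r$, $s$ or $r\sqcup s$. None of $p,q,r,s,r\sqcup s$ is below $m$ or $m'$, and neither $m$ nor $m'$ is below $r$ or $s$. Validity thus changes exactly when $u=m$ and $w=r\sqcup s$.
- *Low sequents.* Every occurrence of $B$ lies inside the instance of a metavariable, and so becomes $B'$. The source has label less than $N$, so $B$ can only be the sink. In that case $w$ changes from $r\sqcup s$ to $r\sqcup s\sqcup(p\sqcap q)$. Among $m,p,q,r,s$, this affects only $u=m$.

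In both cases, exactly the variants change their status. The new instance therefore has valid sequent premises, true antisequent premises and a false conclusion. This contradicts soundness. ∎

Say that a rule has the *subformula property* if every formula in its premises is a subformula of a formula in its conclusion.

**Corollary 1.** Every signature considered here has a finite complete calculus in which all rules other than anticut have the subformula property. If the signature is cyclic, then no such calculus remains complete when anticut is removed, or when it is restricted to subformulas of the end-antisequent.

*Proof.* In each schema of $\mathrm{H.LE}$ that has premises, other than anticut, replace the conclusion $a\nvdash b$ with $a\sqcup(0\sqcap A)\nvdash b$. Here $A$ is a meet of all the formulas in the premises. The new schema is sound and has the subformula property, and anticut recovers the old conclusion. The second statement follows from Theorem 4. ∎

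## 6 Conclusions

Among analytic calculi, $\mathrm{D.LE^r}$ is optimal in two respects: it has the least possible number of premises, and it is finite whenever any analytic calculus is. Unrestricted anticut removes the need for its unbounded rules in every signature considered here. For cyclic signatures, no conditions on calculi that include finiteness and the subformula property for the other rules can be met by a complete calculus and also guarantee anticut elimination.

The rule Lift guesses auxiliary formulas, so $\mathrm{H.LE}$ does not yield terminating tableaux. We leave open whether cyclic signatures admit finite non-analytic calculi whose backward search terminates. It would also be interesting to find the corresponding bounds for distributive LE-logics, and for languages in which the residuals are logical connectives.
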